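# Globally Convergent Blind Source Separation With Two Randomly Shifted Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**—A second nonlinearity does not improve the local efficiency of blind source separation (BSS). We show that it can decide global convergence when the nonlinearities may change between iterations. We consider the prewhitened batch iterative inversion algorithm for real, square, noiseless and instantaneous mixtures. Both nonlinearities are hyperbolic tangents whose thresholds are redrawn at random, independently of the data. With exact expectations and any constant step size in $(0,1]$, the algorithm converges almost surely and exponentially to a separating solution from every initial whitening matrix. This holds for any number of independent finite-variance sources, at most one of them Gaussian, with constants that depend on the sources. The property is lost if one function is linear: a polynomially bounded, data-independent schedule that separates a certain pair of sources exponentially fast is trapped, for another pair, on an open set of initial matrices. We also prove root-$L$ consistency from $L$ samples under finite fourth moments. For kurtoses of unknown sign that are bounded away from zero and infinity, a different schedule needs only polynomially many iterations.

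**Index Terms**—Blind source separation, equivariant algorithms, global convergence, independent component analysis, nonlinear decorrelation, stabilization by noise.

## I. INTRODUCTION

The aim of blind source separation (BSS) is to recover independent signals from linear mixtures of them when neither the mixing system nor the signal distributions are known. The problem is identifiable under very weak assumptions. The classical learning rules, however, need more: their nonlinearities must suit the sources, and their convergence is usually guaranteed only near the solution.

We consider $N\ge 2$ real sources and the model

$$\mathbf x=\mathbf H\mathbf s,\qquad \mathbf y=\mathbf W\mathbf x=\mathbf G\mathbf s, \tag{1}$$

where $\mathbf H$ is invertible and $\mathbf G=\mathbf W\mathbf H$ is the global system. The sources are independent, with zero mean and unit variance. Separation means that $\mathbf G$ is a signed permutation matrix. We write $\|\cdot\|$ for the Frobenius norm and $d(\mathbf G)$ for the distance from $\mathbf G$ to the set of signed permutations.

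Jutten and Hérault [14] proposed to reach separation by cancelling the correlations between two nonlinear functions of the outputs. Cruces-Alvarez, Cichocki and Castedo-Ribas [6] unified many rules of this kind through the iterative inversion recursion

$$\mathbf W^{(n+1)}=\mathbf W^{(n)}-\mu\big(E[\mathbf f(\mathbf y)\mathbf g^T(\mathbf y)]-\mathbf I\big)\mathbf W^{(n)}, \tag{2}$$

where $\mathbf f$ and $\mathbf g$ act component-wise. They found its local stability conditions and noted that an unstable pair can often be stabilized by exchanging $\mathbf f$ and $\mathbf g$. Amari and Cardoso [1] had proved that no asymptotic efficiency is lost by taking one of the two functions linear. Since that result is local, the authors of [6] raised the possibility that two nonlinearities give better global convergence.

There are two known obstacles to a general convergence theorem. First, no fixed nonlinearity meets the usual stability condition for all non-Gaussian sources [19]. Practical algorithms therefore estimate source statistics and adapt to them [2], [18]. Second, likelihood and entropy contrasts can have nonseparating local optima [9], [23]. Global results are available for kurtosis contrasts, by deflation [7] and, for equal kurtoses, on the whole orthogonal group [13]. A recent account of the local theory is [8].

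In this paper we remove both obstacles by drawing a new pair of nonlinearities at each iteration, without looking at the data. The resulting algorithm converges from every initial whitening matrix for all identifiable finite-variance sources. We then show that the same recursion cannot do this when one function is linear. This answers the question of [6] affirmatively for pairs that vary in time.

Section II defines the algorithm and Section III states its global convergence. Section IV proves that the second nonlinearity is needed. Section V treats finite samples and iteration counts. Section VI compares the results with earlier algorithms, and Section VII concludes. The longer proofs are in the appendixes.

## II. ITERATIVE INVERSION WITH RANDOM THRESHOLDS

### A. The Prewhitened Recursion

We start from any matrix $\mathbf W^{(0)}$ that whitens the observations, so that $\mathbf G^{(0)}$ belongs to the orthogonal group $O(N)$. Define

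$$R_{ij}=\operatorname{Cov}\big(f_i(y_i),g_j(y_j)\big),\qquad \mathbf K=\tfrac12(\mathbf R-\mathbf R^T). \tag{3}$$

Removing the means makes $\mathbf K$ vanish at separation even for asymmetric sources. The recursion that we study is

$$\mathbf W^{(n+1)}=\mathbf Q(\mathbf K^{(n)})\,\mathbf W^{(n)},\qquad \mathbf Q(\mathbf K)=(\mathbf I-\mu^2\mathbf K^2)^{-1/2}(\mathbf I-\mu\mathbf K). \tag{4}$$

The factor $\mathbf I-\mu\mathbf K$ is the batch form of the skew-symmetric iterative inversion step [6, eq. (43)]. It is also the rotation stage of the generalized EASI algorithm [4], [16]. The other factor restores whiteness exactly. Thus $\mathbf Q(\mathbf K)$ is orthogonal, and $\mathbf G^{(n)}$ follows the same recursion on $O(N)$ whatever $\mathbf H$ may be.

### B. Choice of the Nonlinearities

Let $\phi=\tanh$. At every iteration we draw $2N$ new independent standard normal thresholds $\omega=(\boldsymbol\alpha,\boldsymbol\beta)$ and set

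$$f_i(y)=\phi(y-\alpha_i),\qquad g_i(y)=\phi(y-\beta_i). \tag{5}$$

One iteration is then a map $\mathbf G\mapsto\Phi_\omega(\mathbf G)$. We use $E$ for averages over the sources and $\mathbb E$ for averages over the thresholds.

Exchanging $\boldsymbol\alpha$ and $\boldsymbol\beta$ changes $\mathbf K$ into $-\mathbf K$. Hence every rotation is as likely as its inverse, and $\mathbb E\mathbf K=\mathbf 0$ at every $\mathbf G$. The mean field used in a standard stability analysis vanishes identically.

## III. STABILITY ANALYSIS

Although it has no mean field, the algorithm separates the sources.

**Theorem 1:** Assume that

1. the sources are independent, with zero mean and unit variance;
2. at most one source is Gaussian;
3. the step size is a constant $0<\mu\le1$.

Then, for each $0<\gamma<1$, there are $C<\infty$ and $\rho<1$ such that algorithm (3)–(5) satisfies

$$\mathbb E\, d(\mathbf G^{(n)})^\gamma\le C\rho^{\,n}\, d(\mathbf G^{(0)})^\gamma \tag{6}$$

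for all $n$ and all $\mathbf G^{(0)}\in O(N)$. Moreover, from every such start, $\mathbf G^{(n)}$ converges almost surely to a signed permutation. The constants depend only on $N$, $\mu$, $\gamma$ and the source laws.

The proof is given in Appendix I. It combines a local and a global mechanism.

Near separation, write $\mathbf G=\mathbf I+\boldsymbol\epsilon$ after relabelling the sources. For $i\ne j$, one iteration gives

$$\epsilon_{ij}\mapsto(1-\mu\xi_{ij})\,\epsilon_{ij}+O(\|\boldsymbol\epsilon\|^2), \tag{7}$$

where, with each function evaluated at the corresponding source,

$$2\xi_{ij}=E[f_i']E[s_jg_j]+E[f_j']E[s_ig_i]-E[g_i']E[s_jf_j]-E[g_j']E[s_if_i]. \tag{8}$$

As in [6, Corollary 3], exchanging the two functions reverses the sign of $\xi_{ij}$. There is no need to know which order is the stable one, because using both gives the factor $(1-\mu\xi_{ij})(1+\mu\xi_{ij})=1-\mu^2\xi_{ij}^2$.

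Away from separation, some two outputs are dependent. Suitable thresholds detect this dependence and rotate that pair in either direction. Consequently, the algorithm cannot remain confined away from the separating matrices.

The asymptotic rate is explicit and involves only pairs of sources.

**Corollary 1:** Under the assumptions of Theorem 1, almost surely

$$\limsup_{n\to\infty}\frac1n\log d(\mathbf G^{(n)})\le\frac12\max_{i\ne j}\mathbb E\log(1-\mu^2\xi_{ij}^2)<0. \tag{9}$$

*Proof:* Let $\rho_\gamma=\max_{i\neq j}\mathbb E(1-\mu\xi_{ij})^\gamma$ and $\rho_1>\rho_\gamma$. Appendix I constructs a function $V$, comparable with $d^\gamma$, that satisfies the drift inequality (14) in a neighborhood of the signed permutations. Start the process $\rho_1^{-n}V(\mathbf G^{(n)})$ at any fixed time, and set it to zero from the first time that $\mathbf G^{(n)}$ is outside this neighborhood. The result is a nonnegative supermartingale, so it is almost surely bounded.

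The trajectory eventually stays in the neighborhood. The left side of (9) is therefore at most $\gamma^{-1}\log\rho_1$. Let $\rho_1\downarrow\rho_\gamma$ and then $\gamma\downarrow0$. Since $\xi_{ij}$ is symmetric, not almost surely zero, and bounded away from $\pm1$ (Appendix I-B), we obtain (9). ∎

Because (6) is uniform in the starting point, it survives persistent errors.

**Corollary 2:** Under the assumptions of Theorem 1, let $\hat{\mathbf G}^{(n)}\in O(N)$ be independent of the thresholds $\omega_n,\omega_{n+1},\dots$. Suppose that $\|\hat{\mathbf G}^{(n+1)}-\Phi_{\omega_n}(\hat{\mathbf G}^{(n)})\|\le\Delta$ for all $n$. Then

$$\mathbb E\,d(\hat{\mathbf G}^{(n)})^\gamma\le C'(\rho'^{\,n}+\Delta^\gamma), \tag{10}$$

where $C'<\infty$ and $\rho'<1$ depend only on the quantities listed in Theorem 1.

*Proof:* The maps $\Phi_\omega$ have a common Lipschitz constant $\lambda\ge1$ (Appendix I-A). Choose $m\ge1$ with $C\rho^m\le1/2$, and run the exact algorithm from $\hat{\mathbf G}^{(n)}$ with the same thresholds. After $m$ steps the two trajectories differ by at most $m\lambda^m\Delta$. Hence

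$$\mathbb E\,d(\hat{\mathbf G}^{(n+m)})^\gamma\le\tfrac12\mathbb E\,d(\hat{\mathbf G}^{(n)})^\gamma+(m\lambda^m\Delta)^\gamma .$$

Iterating proves the claim, since $d$ is bounded on $O(N)$. ∎

## IV. NECESSITY OF THE SECOND NONLINEARITY

Consider two sources with the same symmetric law, and let

$$\mathbf G(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}. \tag{11}$$

The mixture $\mathbf G(\pi/4)$ is a classical spurious equilibrium [21]. At this point, either output can change sign without altering the joint law. Therefore $E[u(y_1)y_2]=E[u(y_2)y_1]=0$ whenever these expectations exist. If one function is linear, (4) never leaves $\mathbf G(\pi/4)$, however the other function is chosen.

An isolated equilibrium would be harmless if it were repelling. The next theorem shows that a schedule which succeeds for one source law makes this equilibrium attracting for another.

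**Theorem 2:** For every $B\ge1$ there are smooth, even, unit-variance densities $p$ and $q$, both with nonzero kurtosis, that have the following property. Let $N=2$, and run (3), (4) with a sequence of pairs and step sizes such that

1. the sequence does not depend on the sources or on the initial matrix;
2. all step sizes lie in $(0,1]$;
3. in each pair one function is the identity, and the components of the other are measurable and bounded in modulus by $B(1+|y|)^B$.

Suppose that, for two sources with density $q$, some nonseparating start gives $\sum_n d(\mathbf G^{(n)})<\infty$. Then, for two sources with density $p$, the algorithm converges to $\mathbf G(\pi/4)$ from every start in a neighborhood of that matrix.

The proof is given in Appendix II. For a random schedule independent of the data, the theorem applies to each realization. Thus exponential convergence for all non-Gaussian sources is impossible in this class, even if it is required only from almost every start.

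The other two features of the algorithm are also needed.

*Variation in time.* Fix a pair of bounded smooth functions with bounded derivatives, and let the second of two sources be Gaussian. Then $\xi_{12}$ is linear in the density of the first source. By integration by parts, it vanishes at the standard Gaussian density $\varphi_0$. Let $h\neq0$ be small, smooth, even and compactly supported, with $\int h=\int y^2h=0$. One of the non-Gaussian densities $\varphi_0\pm h$ has $\xi_{12}\le0$, so (7) does not contract. This is the obstruction of [19], adapted to (4).

*Randomness.* No deterministic sequence of continuous maps that fix the signed permutations can satisfy (6). For large $n$ their composition would map the connected group $SO(N)$ into disjoint small balls while meeting more than one of them.

## V. PRACTICAL CONSIDERATIONS

In practice the expectations are replaced by averages over a block of $L$ observations. The same block can be reused at every iteration.

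**Corollary 3:** Under the assumptions of Theorem 1, compute the initial whitening and all covariances (3) from one block of $L$ i.i.d. observations. Then $d(\mathbf G^{(n)})\to0$ in probability as $n,L\to\infty$. If the sources have finite fourth moments, there is a constant $C_0$ such that $d(\mathbf G^{(n)})=O_P(L^{-1/2})$ for any deterministic choice $n\ge C_0\log L$.

*Proof:* Let $\hat{\boldsymbol\Sigma}$ be the sample covariance of the sources, which is invertible with probability tending to one. The matrices $\hat{\mathbf G}^{(n)}=\mathbf G^{(n)}\hat{\boldsymbol\Sigma}^{1/2}$ are orthogonal, and

$$\|\mathbf G^{(n)}-\hat{\mathbf G}^{(n)}\|=\|\hat{\boldsymbol\Sigma}^{-1/2}-\mathbf I\|.$$

This quantity tends to zero in probability. It is $O_P(L^{-1/2})$ under finite fourth moments.

Since $(1+\phi)/2$ is a distribution function, the functions averaged in (3) are mixtures, with bounded total weight, of indicators of intersections of at most two half-spaces in $\mathbf s$. These sets form a Vapnik–Chervonenkis class, on which empirical probabilities converge uniformly at rate $O_P(L^{-1/2})$ [22]. The sample version of $\mathbf R$ therefore has error $O_P(L^{-1/2})$, uniformly in $\mathbf G$ and $\omega$.

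By the Lipschitz bounds of Appendix I-A, Corollary 2 applies conditionally on the data, with $\Delta$ bounded by a constant times the sum of these two errors. Markov's inequality completes the proof. ∎

The constants in (6) come from a compactness argument. We have no polynomial bound on their growth with $N$, and the transient of (5) may be long for many sources. The next result shows that a data-independent schedule can nevertheless run in polynomial time when the kurtoses $\kappa_k=E[s_k^4]-3$ are informative.

**Theorem 3:** Let $\Lambda\ge1$ and $0<\varepsilon,\delta<1/2$. There is a random sequence of at most

$$C_\Lambda\, N\log(N/\delta)\,\big(N^8+\log(1/\varepsilon)\big) \tag{12}$$

pairs with the following properties.

1. Its law depends only on $N,\Lambda,\varepsilon,\delta$, and all components are multiples of $y$, $y^2$ or $y^3$.
2. Suppose that $1/\Lambda\le|\kappa_k|\le\Lambda$ for all $k$, with arbitrary signs. From every $\mathbf G^{(0)}\in O(N)$, recursion (3), (4) with exact expectations and $\mu=1/(2\Lambda)$ ends with $d(\mathbf G)\le\varepsilon$ with probability at least $1-\delta$.

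Appendix III gives the schedule and the proof. The exponent has not been optimized.

## VI. RELATION WITH EXISTING ALGORITHMS

### A. Rules That Adapt to the Sources

The rules of [2] and [18], and FastICA [12], use marginal moments of the outputs to choose the sign or size of each correction. They lie outside the class of Theorem 2. Algorithm (3)–(5) estimates no stability condition and uses only the off-diagonal covariances.

### B. Kernel and Algebraic Methods

Rich families of nonlinear correlations characterize independence, and this is the basis of kernel ICA [3]. There the correlations are combined into a nonconvex contrast that must be minimized. Here no contrast is evaluated and no iterate is rejected.

Methods based on Hessians of the log characteristic function [10], [24] handle broad classes of non-Gaussian sources by matrix diagonalization. The contribution of Theorem 1 is that nonlinear decorrelation itself works under the identifiability assumptions and finite variance alone, from every whitening start. We claim no computational advantage over the algebraic methods.

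### C. Randomized Dynamics

He and Xin [11] add external perturbations to infomax in order to leave bad equilibria. In (5) the random motion vanishes at separation, so no cooling schedule is needed.

Stabilization by multiplicative noise is classical [17]. The second-order gain from steps of opposite sign has been used in min-max optimization by Shugart and Altschuler [20]. Random motion that ends in an absorbing state also underlies the random organization model [5]. These ideas apply to BSS because the linearization (7) is diagonal and because the Darmois–Skitovich theorem excludes every other absorbing set.

## VII. CONCLUSION

Two randomly shifted sigmoids make prewhitened batch iterative inversion globally convergent for all independent finite-variance sources, at most one of them Gaussian. No polynomially bounded, data-independent schedule with one linear function gives the same guarantee in this recursion. The second nonlinearity therefore has a global role that local efficiency theory cannot detect.

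Our results concern instantaneous mixtures and pairs that vary in time. The global behavior of fixed pairs in (2), the convolutive case, and the dependence on $N$ of the constants in (6) are not settled here.

## APPENDIX I
## GLOBAL CONVERGENCE

We allow thresholds in the compact set $\Omega=[-\infty,\infty]^{2N}$, an infinite threshold giving a constant function. Every nonempty open subset of $\Omega$ has positive probability. We will twice use the fact that the Fourier transform of $\phi'$, namely $\pi t/\sinh(\pi t/2)$, has no real zeros.

### A. Regularity

The functions $\phi,\phi',\phi''$ are bounded and the sources have finite variance. By dominated convergence, $\mathbf R$ is jointly continuous in $(\mathbf G,\omega)$. Its first two derivatives in $\mathbf G$ are bounded uniformly on $\mathbb R^{N\times N}\times\Omega$.

The singular values of $\mathbf I-\mu\mathbf K$ are at least one. Its polar factor $\mathbf Q(\mathbf K)$ is therefore its Euclidean projection onto the convex set of matrices of spectral norm at most one. Consequently

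$$\|\mathbf Q(\mathbf K)-\mathbf Q(\mathbf K')\|\le\mu\|\mathbf K-\mathbf K'\|. \tag{13}$$

Thus $\Phi_\omega(\mathbf G)$ is jointly continuous, and it is Lipschitz on $O(N)$ uniformly in $\omega$. Every $\Phi_\omega$ fixes the signed permutations, since $\mathbf R$ is diagonal there.

### B. Local Contraction

Let $\mathbf G=\mathbf I+\boldsymbol\epsilon$. For $i\ne j$, Taylor's formula and independence give, uniformly in $\omega$,

$$R_{ij}=E[f_i']E[s_jg_j]\,\epsilon_{ij}+E[s_if_i]E[g_j']\,\epsilon_{ji}+O(\|\boldsymbol\epsilon\|^2).$$

Orthogonality implies $\boldsymbol\epsilon+\boldsymbol\epsilon^T=O(\|\boldsymbol\epsilon\|^2)$. Hence $K_{ij}=\xi_{ij}\epsilon_{ij}+O(\|\boldsymbol\epsilon\|^2)$, which proves (7).

Define

$$a_k(\alpha)=E[\phi'(s_k-\alpha)],\qquad b_k(\alpha)=E[s_k\phi(s_k-\alpha)].$$

We have $0\le b_k\le1$, by monotonicity and the Cauchy–Schwarz inequality. For finite $\alpha$ we have $0<a_k<1$, because $s_k$ is not constant. Also $a_k(\pm\infty)=0$. By (8) and compactness, $\max_\Omega|\xi_{ij}|<1$, so $1-\mu\xi_{ij}$ is bounded away from zero.

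The law of $\xi_{ij}$ is symmetric, by the exchange of $\boldsymbol\alpha$ and $\boldsymbol\beta$. It does not change when a source changes sign, because $\phi$ is odd and the thresholds are symmetric.

We next show that $\xi_{ij}$ is not almost surely zero. Otherwise it vanishes on all of $\Omega$. Taking $\alpha_j$ and $\beta_i$ infinite gives $a_i(\alpha)b_j(\beta)=a_j(\beta)b_i(\alpha)$ for all real $\alpha,\beta$. There is then a constant $c$ with $b_k=ca_k$ for $k=i,j$. Differentiating in $\alpha$ yields

$$E[s_k\phi'(s_k-\alpha)]=c\,E[\phi''(s_k-\alpha)].$$

Take Fourier transforms in $\alpha$ and cancel the transform of $\phi'$. The characteristic function $\chi_k$ of $s_k$ satisfies $\chi_k'(t)=-ct\chi_k(t)$. Both sources are thus Gaussian, contrary to assumption 2.

Strict concavity now gives $\rho_\gamma=\max_{i\ne j}\mathbb E(1-\mu\xi_{ij})^\gamma<1$. In a small ball about each signed permutation $\mathbf P$, put

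$$V(\mathbf G)=\sum_{i\ne j}\big|(\mathbf G\mathbf P^T)_{ij}\big|^\gamma .$$

On $O(N)$ this function is bounded above and below by positive multiples of $d^\gamma$. Apply (7) to the sources $\mathbf P\mathbf s$, and use $|u+v|^\gamma\le|u|^\gamma+|v|^\gamma$. This gives $\mathbb EV(\Phi_\omega\mathbf G)\le\rho_\gamma V(\mathbf G)+O(V(\mathbf G)^2)$. For each $\rho_1>\rho_\gamma$, therefore,

$$\mathbb E\,V(\Phi_\omega\mathbf G)\le\rho_1V(\mathbf G) \tag{14}$$

whenever $d(\mathbf G)$ is small enough.

### C. Reachability

Suppose that the outputs $y_i,y_j$ are dependent. Then

$$r(\alpha,\beta)=\operatorname{Cov}\big(\phi(y_i-\alpha),\phi(y_j-\beta)\big)$$

is not identically zero. If it were, differentiation in both thresholds followed by a Fourier transform would show that their joint characteristic function factorizes.

Make all thresholds infinite except $\alpha_i$ and $\beta_j$. The step is then a rotation of rows $i,j$ through an angle of modulus $\arctan(\mu|r|/2)$. Exchanging $\boldsymbol\alpha$ and $\boldsymbol\beta$ reverses it. Moreover, $r$ tends continuously to zero as $\alpha_i\to\infty$. Hence every sufficiently small rotation of these two rows, in either direction, is produced by some $\omega\in\Omega$.

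Fix $\mathbf G^{(0)}$, and let $\mathcal R$ be the closure of the set of matrices reachable from it in finitely many steps with thresholds in $\Omega$. This set is compact and is mapped into itself by every $\Phi_\omega$. We claim that it contains a signed permutation.

Number the sources so that the first $N-1$ are non-Gaussian. Put $m_k=\max_i|G_{ik}|$, and choose $\mathbf G\in\mathcal R$ maximizing $(m_1,\dots,m_{N-1})$ in lexicographic order. Suppose that some $m_k<1$ with $k<N$, and take the first such $k$. Column $k$ has a largest entry $G_{ik}$ in modulus and another nonzero entry $G_{jk}$. The earlier columns are signed coordinate vectors, so orthogonality forces them to vanish in rows $i$ and $j$.

The Darmois–Skitovich theorem [15, Ch. 3] states that, if two linear forms in independent variables are independent, every variable with a nonzero coefficient in both is Gaussian. Thus $y_i$ and $y_j$ are dependent. A small rotation of rows $i,j$ increases $|G_{ik}|$, preserves the earlier columns and stays in $\mathcal R$. This contradicts maximality. All of $m_1,\dots,m_{N-1}$ therefore equal one, and $\mathbf G$ is a signed permutation.

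By continuity in the thresholds, each neighborhood of the set of signed permutations is reached with positive probability, in some finite number of steps, from each start.

### D. The Global Bound

Fix $\rho_1\in(\rho_\gamma,1)$. Put $U=\min(V,v_0)$ in the balls where $V$ is defined, and $U=v_0$ elsewhere. For sufficiently small $v_0>0$, the function $U$ is continuous and comparable with $d^\gamma$ on $O(N)$, and (14) holds wherever $U<v_0$.

It follows that $\mathbb EU(\Phi_\omega\mathbf G)\le\rho_1U(\mathbf G)$ where $U<v_0$, and that $\mathbb EU(\Phi_\omega\mathbf G)\le U(\mathbf G)$ everywhere. The continuous functions

$$u_n(\mathbf G)=\mathbb E\big[U(\mathbf G^{(n)})\mid\mathbf G^{(0)}=\mathbf G\big]$$

are therefore nonincreasing in $n$. By reachability, the increasing open sets $\{u_n<v_0\}$ cover $O(N)$. Compactness gives $m\ge1$ and $\rho_2<1$ with $u_m\le\rho_2v_0$ everywhere.

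Considering the cases $U<v_0$ and $U=v_0$ separately, we obtain $u_m\le\max(\rho_1,\rho_2)U$. The Markov property now yields (6).

Finally, (6) and the boundedness of $d$ imply $\sum_nd(\mathbf G^{(n)})<\infty$ almost surely. By Appendix I-A, $\|\mathbf G^{(n+1)}-\mathbf G^{(n)}\|$ is at most a constant times $d(\mathbf G^{(n)})$. The sequence converges, and its limit is a signed permutation. ∎

## APPENDIX II
## SCHEDULES WITH ONE LINEAR FUNCTION

### A. Reduction to an Angle

Let both sources have the same even, unit-variance Schwartz density $p$. By symmetry it suffices to consider rotations $\mathbf G(\theta)$. The two outputs have a common density $p_\theta$, which is even and $\pi/2$-periodic in $\theta$.

Under the assumptions of Theorem 2, at iteration $n$ we have

$$\mu K_{12}=E[u_1(y_1)y_2-u_2(y_2)y_1],\qquad |u_i(y)|\le B(1+|y|)^B .$$

Put $U_n(y)=\int_0^y(u_1+u_2)$. Since $\partial_\theta y_1=y_2$ and $\partial_\theta y_2=-y_1$, recursion (4) becomes

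$$\theta_{n+1}=\theta_n-\arctan k_n(\theta_n),\qquad k_n(\theta)=\int U_n(y)\,\partial_\theta p_\theta(y)\,dy. \tag{15}$$

Each $k_n$ vanishes at the multiples of $\pi/4$. Differentiating the joint density of the outputs shows that $k_n'$ and $k_n''$ are bounded uniformly in $n$ and $\theta$.

For $p=\varphi_0$ we have $k_n=0$. Hence $|k_n'|\le1/2$ everywhere if $p$ is close enough to $\varphi_0$ in the Schwartz topology, the required closeness depending only on $B$. In that case each map (15) is a diffeomorphism of the circle.

### B. The Two Densities

Choose an even, smooth, compactly supported $h$ with $\int h=\int y^2h=0$ and $\int y^4h=1$. For small $\tau>0$, let $p=\varphi_0+\tau h$. This is a unit-variance density with kurtosis $\tau$. Define

$$D=\partial_\theta^2p_\theta\big|_{\theta=\pi/4},\qquad D_1(y)=\int_0^yD .$$

The mass and variance of $p_\theta$ are constant, and its kurtosis is $\tau(\cos^4\theta+\sin^4\theta)$. Thus $D$ is even, $\int D=\int y^2D=0$, and $\int y^4D=4\tau$.

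For $\theta$ near $\pi/4$, the difference $p_\theta-\varphi_0$ is a sum of convolutions. In each of them one factor is a rescaled copy of $\tau h$, and the other is either another such copy or a Gaussian density of variance near $1/2$. It follows that $D$, $D_1$ and each of their derivatives are $O(\tau e^{-3y^2/4})$.

Now set

$$q(y)=\varphi_0(y)\Big(c+\int_0^y\frac{D_1(t)}{\varphi_0(t)}\,dt\Big),\qquad\text{so that}\quad q'+yq=D_1, \tag{16}$$

with $c$ chosen to give unit mass. The expression in parentheses is $1+O(\tau)$ uniformly in $y$. For small $\tau$, therefore, $q$ is a positive even density, and it tends to $\varphi_0$ in the Schwartz topology as $\tau\to0$. Integrating the differential equation in (16) against $y$ and $y^3$ shows that $q$ has unit variance and kurtosis $-\tau$.

For two sources with density $q$ and a smooth test function $\psi$,

$$\partial_\theta^2E[\psi(y_1)]\big|_{\theta=0}=E[\psi''(s_1)s_2^2-\psi'(s_1)s_1]=\int\psi\,(q'+yq)'=\int\psi D .$$

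Hence the slope of $k_n$ at the multiples of $\pi/2$ for $q$ equals its slope at $\pi/4$ for $p$. Fix $\tau$ small enough that $|k_n'|\le1/2$ for both densities. In both situations, the deviation $x_n$ from the equilibrium obeys

$$x_{n+1}=m_nx_n\big(1+O(|x_n|)\big),\qquad m_n=1-\int U_nD\in[\tfrac12,\tfrac32], \tag{17}$$

with the same multipliers $m_n$ and with a remainder that is uniform in $n$.

### C. Transfer of Convergence

Put $M_n=\prod_{t<n}m_t$. For $q$, consider the trajectory in the hypothesis of the theorem. It never lands on a separating angle, since the maps are injective and fix those angles. Its deviations from the nearest such angle are summable. By (17), $|x_n|/M_n$ tends to a finite positive limit. Therefore $S=\sum_nM_n<\infty$.

For $p$, (17) gives $|x_{n+1}|\le m_n|x_n|\exp(C_1|x_n|)$ for some $C_1>0$. If $|x_0|\le(\log2)/(2C_1S)$, induction yields $|x_n|\le2M_n|x_0|$ for all $n$. Hence $\theta_n\to\pi/4$. ∎

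## APPENDIX III
## A POLYNOMIAL SCHEDULE

In this appendix, $c$, $C$ and the implied constants are positive and depend only on $\Lambda$. Put $\eta=\mu/2=1/(4\Lambda)$.

### A. The Schedule

There are stages $m=1,\dots,N-1$. During stage $m$, only $f_m$ and the $g_j$ with $j>m$ are nonzero. Write $\mathbf a$ for row $m$ of $\mathbf G$, and $\mathbf b_j$ for the later rows. Recursion (4) leaves the earlier rows unchanged and replaces $\mathbf a$ by the normalization of

$$\mathbf a'=\mathbf a-\eta\sum_{j>m}R_{mj}\mathbf b_j. \tag{18}$$

We use two kinds of step.

- Step $\mathsf A_\sigma$, with $\sigma=\pm1$, has $f_m=-\sigma y^3$ and $g_j=y$. It gives $R_{mj}=-\sigma\sum_k\kappa_ka_k^3b_{jk}$.
- Step $\mathsf B$ has $f_m=y^2$ and $g_j=\zeta_jy^2$. The $\zeta_j$ are independent and uniform on $[-\zeta,\zeta]$, where $\zeta=1/(2\Lambda\sqrt N)$. It gives $R_{mj}=\zeta_jc_j$, with $c_j=\sum_k\kappa_ka_k^2b_{jk}^2$.

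A *search* draws a fair sign $\sigma$. It then performs $T=\lceil CN^7\rceil$ steps $\mathsf A_\sigma$, one step $\mathsf B$, and $T$ more steps $\mathsf A_\sigma$. A *round* is a search followed by $T'$ repetitions of the pair $\mathsf A_+,\mathsf A_-$. Each stage consists of $\lceil4\log(N/\delta)\rceil$ independent rounds. The value of $T'$ is fixed below.

Let $e(\mathbf a)$ be the distance from $\mathbf a$ to the signed coordinate vectors. Let $\mathcal O_m$ be the set of orthogonal matrices whose first $m$ rows are signed coordinate vectors.

### B. One Round With Exact Earlier Rows

Assume that $\mathbf G\in\mathcal O_{m-1}$. Then $\mathbf a$ and the $\mathbf b_j$ form an orthonormal basis of the remaining coordinates. Put $\nu_k=\sigma\kappa_ka_k^2$ and $\bar\nu=\sum_ka_k^2\nu_k$. Step $\mathsf A_\sigma$ reads

$$a_k'=a_k\big(1+\eta(\nu_k-\bar\nu)\big), \tag{19}$$

and all these factors lie in $[1/2,3/2]$.

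*Contraction.* Near a signed coordinate vector with index $k$, let $\mathbf z$ consist of the ratios $a_l/a_k$, $l\ne k$. By (19), step $\mathsf A_\sigma$ multiplies each ratio by $1-\eta\sigma\kappa_k+O(\|\mathbf z\|^2)$. The pair $\mathsf A_+,\mathsf A_-$ therefore multiplies it by $1-\eta^2\kappa_k^2+O(\|\mathbf z\|^2)$.

Also $e(\mathbf a)=\|\mathbf z\|(1+O(\|\mathbf z\|^2))$. Hence there are $r,c_0\in(0,1)$, depending only on $\Lambda$, such that this pair of steps multiplies $e(\mathbf a)$ by at most $1-c_0$ whenever $e(\mathbf a)\le r$.

*Repeated steps of one sign.* Suppose that $\nu_*=\max_k\nu_k>0$, and put $\Gamma_k=\nu_*-\max(\nu_k,0)$. The maximizing coordinate has the largest factor in (19), so $|a_*|$ does not decrease after normalization. Each ratio $|a_k/a_*|$ is multiplied by at most $1-\frac23\eta(\nu_*-\nu_k)$.

The same coordinate therefore remains a maximizer, and no $\Gamma_k$ decreases. After $T$ steps,

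$$|a_k|\le\sqrt{\Lambda/\nu_*}\;\exp\big(-\tfrac23\eta T\Gamma_k\big), \tag{20}$$

where the right side uses the initial values.

With probability at least $1/2$, the sign $\sigma$ is that of the kurtosis belonging to a largest coordinate of $\mathbf a$. Then $\nu_*\ge t_0^2$, where $t_0=(\Lambda N)^{-1/2}$. Assume that this happens. By (20), after the first $T$ steps every negative $\nu_k$ has modulus at most $1/(16\Lambda N^2)$.

*Breaking ties.* For indices with $\sigma\kappa_k>0$, put $t_k=|\kappa_k|^{1/2}|a_k|$. Call such an index a contender if $t_k\ge t_0/2$.

Since $\sum_j|c_j|\le\Lambda$, step $\mathsf B$ satisfies $\|\mathbf a'-\mathbf a\|\le\zeta/4$. Before normalization, it changes each $t_k$ by at most $t_0/8$. The new maximum is thus at least $7t_0/8$, belongs to a contender, and exceeds the value of every noncontender by at least $t_0/4$.

For two contenders $k,l$, the signs of $a_k,a_l$ do not change. Hence $t_k'-t_l'=\mathbf u\cdot\mathbf a'$ for a fixed vector $\mathbf u$ supported on $\{k,l\}$, with $\|\mathbf u\|\ge\Lambda^{-1/2}$. There are two cases.

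If $|\mathbf u\cdot\mathbf a|\ge\|\mathbf u\|/2$, then $|t_k'-t_l'|\ge3\|\mathbf u\|/8$.

Otherwise some $j$ satisfies $(\mathbf u\cdot\mathbf b_j)^2\ge\|\mathbf u\|^2/(2N)$. It follows that $b_{jk}^2+b_{jl}^2\ge1/(2N)$, and so

$$\sigma c_j=\sum_i\nu_ib_{ji}^2\ge\frac{t_0^2}{8N}-\frac1{16\Lambda N^2}=\frac1{16\Lambda N^2}.$$

Conditionally on the other amplitudes, $t_k'-t_l'$ is then uniform on an interval of length at least $cN^{-3}$.

A union bound shows that, with probability at least $1/2$, all pairs of contenders differ by at least $cN^{-5}$. After normalization we then have $\nu_*\ge c/N$, and $\Gamma_k\ge cN^{-6}$ for every index other than the maximizer. If the constant in $T$ is large enough, (20) shows that the search ends with $e(\mathbf a)\le r/4$. This conclusion therefore holds with probability at least $1/4$ from every $\mathbf G\in\mathcal O_{m-1}$.

### C. Accumulation of Errors

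Let $E_m$ be the sum of $e(\cdot)$ over the first $m$ rows. If $E_m\le1/2$, then $\mathbf G$ lies within $3E_m$ of $\mathcal O_m$. To see this, replace those rows by their nearest signed coordinate vectors, which have distinct indices. Project the other rows onto the remaining coordinates, and replace the resulting square block by its polar factor. Each of these three operations changes the matrix by at most $E_m$.

By (13), all steps have Lipschitz constant at most $\lambda=CN\ge1$ on $O(N)$. Those of stage $m$ fix every point of $\mathcal O_m$. Put $\ell=2T+1$ and $M=2+6\lambda^2/c_0$. Choose $T'$ so that $\tau=(1-c_0)^{T'}$ satisfies

$$M^N\tau\le\min\{\varepsilon/3,\;r\lambda^{-\ell}/12\}. \tag{21}$$

One can take $T'=O(N^8+\log(1/\varepsilon))$, which gives (12).

Suppose inductively that $E_{m-1}\le M^{m-1}\tau$. This quantity does not change during stage $m$. Compare a search with one started at a nearest point of $\mathcal O_{m-1}$, using the same random choices. With conditional probability at least $1/4$, it ends with

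$$e(\mathbf a)\le r/4+3\lambda^\ell E_{m-1}\le r/2 .$$

Call a search successful if it ends with $e(\mathbf a)\le r/2$.

The same comparison shows that, while $e\le r/2$, each subsequent pair of steps gives

$$e_{\rm new}\le(1-c_0)e+6\lambda^2E_{m-1}.$$

By (21), this preserves the inequality $e\le r/2$. The round therefore ends with

$$E_m\le\tau+(M-1)E_{m-1}\le M^m\tau .$$

The next search starts within $3M^m\tau$ of a point of $\mathcal O_m$, which it fixes. It ends with $e\le3\lambda^\ell M^m\tau\le r/4$ and is again successful. Thus one success in a stage is enough.

Given that the earlier stages have succeeded, a stage has no success with probability at most $(3/4)^{4\log(N/\delta)}\le\delta/N$. With probability at least $1-\delta$, all stages succeed and $E_{N-1}\le\varepsilon/3$. Since $\mathcal O_{N-1}$ is the set of signed permutations, $d(\mathbf G)\le\varepsilon$. ∎
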